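# Age of $k$-out-of-$n$ Systems with Finite Memory: The Cost of Serving Every Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a gossip network in which a source splits each update into $n$ keys, one per node. Nodes gossip only their own keys, and a node that collects $k$ further keys of an update decodes it with a precision that grows with $k$. We ask what a node should keep if it can hold only $m$ keys for gossip and does not know which $k$ its neighbors have chosen. The cost is measured by the ratio of the $k$-keys version age to its value under unlimited memory. On the fully connected homogeneous network with fixed rates, we prove that the best ratio attainable simultaneously for all $k\le K$ is
$$(1+o(1))\Big(1+\frac{\ln K}{4m\ln^2 2}\Big)$$
as $K\to\infty$ and $n/K\to\infty$, uniformly in $m$. For fixed $m$ and a single known threshold, the corresponding limit is $1+1/(2m)$. On an arbitrary heterogeneous network, a buffer logarithmic in the largest unlimited-memory age achieves any fixed ratio above one.

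## I. Introduction

When an update is spread over a network in pieces, its users need not agree on how many pieces are enough. In localization, for example, a few simultaneous measurements give a rough position and many give an accurate one. A user who wants a rough estimate is best served if the other nodes move quickly to new updates. A user who wants an accurate one needs them to stay with the same update for a long time. If the nodes have little memory, these demands conflict.

Bayram, Bastopcu, Belabbas and Başar [1] introduced a gossip model for such $k$-out-of-$n$ systems, in which each node derives its own threshold $k$ from the precision it wants. They computed the version age [3] at two extremes. With unlimited memory, the age on a large homogeneous network is linear in $k$, but the mean message length is linear in $n$. If nodes keep only their newest key, the age is exponential in $k$. The sequel [2] treats nodes that do not always receive a key, and it proposes optimizing messages with a given number of keys as future work. Here we ask a question that appears to be new: *how much freshness is lost when one buffer of $m$ keys has to serve every precision at once?*

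Several earlier ideas are relevant. Holding one update for a fixed time appears in the fixed-redundancy scheme of [4] and in the cyclic gossip protocols of [5], and our policy for a single threshold is an $m$-cell version of it. Thinning old items geometrically is the pyramidal time frame of [6], and random power-of-two periods come from inventory theory [7], [8]. A harmonic sum similar to the one behind our logarithm governs harmonic broadcasting [9]. Nested point sets with nearly equal gaps are studied by de Bruijn and Erdős [10] and in online checkpointing [11], [12]. Those works control extreme gaps. Here the cost is a mean square gap, and different nodes may keep different versions.

The contributions are as follows.

- On any network, $O(\delta^{-1}\log(2+D))$ keys per node bring every age that is at most $D$ under unlimited memory within a factor $1+\delta$ of that value, for $0<\delta\le1$ (Theorem 1).
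- On the homogeneous network with one known threshold $k$ and fixed $m$, the optimal factor tends to $1+1/(2m)$ as $k\to\infty$ and $n/k\to\infty$ (Theorem 2). This answers the question of [2] in that regime, when every node receives a key.
- Our main result gives the optimal factor on the homogeneous network for all thresholds $k\le K$ together, including its constant, as $K\to\infty$ and $n/K\to\infty$ (Theorem 3). In particular, with one key per node the exponential loss of the memoryless scheme becomes a factor of about $0.52\ln K$. The policy uses no feedback, while the lower bound allows knowledge of the future.

## II. System Model and Metric

We use the model of [1]. The source generates versions according to a Poisson counter $N_0(t)$ of rate $\lambda_s$. Version $\ell$ is generated at time $\tau_\ell$, and each of the $n$ nodes immediately gets its own key of that version. Version $0$ is known to everyone at time $0$. Edge $e_{ij}$ is activated by a Poisson counter of rate $\lambda_{ij}$, and node $i$ then sends a message to node $j$. All counters are independent. Messages contain only keys that the sender got from the source.

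Node $j$ *decodes version $\ell$ at threshold $k$* once it has received keys of that version from $k$ distinct other nodes. Let $N_j^k(t)$ be the latest such version. The $k$-keys version age is $A_j^k(t)=N_0(t)-N_j^k(t)$, and its time average under a policy $\pi$ is
$$\Delta_j^k(\pi)=\limsup_{t\to\infty}\frac1t\int_0^tA_j^k(u)\,du .$$

In an **$m$-key policy**, each node has a buffer of $m$ cells, each holding at most one of its own keys. A key can enter the buffer only when the source delivers it. Every message is the current content of the sender's buffer. Nodes may share a clock and a random seed. The decoder's workspace is not counted as part of the buffer, and nothing is transmitted from it.

Our lower bounds hold for a larger class. An **$m$-key message rule** is any rule under which each message contains at most $m$ of the sender's own keys. It may use unlimited storage, and it may depend on the recipient and on the entire past and future of all counters.

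We write $\Delta_j^k$ and $\bar\Delta_j^k$ for the ages under the memory and memoryless schemes of [1]. By [1, Thm. 1], $\Delta_j^k$ is $\lambda_s$ times the mean time until $k$ distinct edges into $j$ have been activated.

The *scalable homogeneous network* (SHN) is the complete graph with $\lambda_{ij}=\lambda_e/(n-1)$. On it we take $\lambda_e=1$ and put $\rho=\lambda_s/\lambda_e$. The formulas of [1] give
$$\rho k\le\Delta^k\le\rho k\,\frac{n}{n-k},\qquad \bar\Delta^k\ge(1+\rho)^k-1. \tag{1}$$

Each node chooses its threshold privately from a set $\mathcal K$, so a policy has to be good for every choice. The same requirement arises when a node refines its estimate as more keys arrive. We define the **price of finite memory** on the SHN by
$$\Pi_m(\mathcal K)=\inf\{r:\ \text{some $m$-key policy has }\Delta_j^k(\pi)\le r\Delta^k\text{ w.p. 1 for all $j$ and all }k\in\mathcal K\}.$$

## III. Age Analysis

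We begin with two conventions for the upper bounds. First, we extend all counters and schedules to negative times. Each upper bound dominates $A_j^k(t)$, for all large $t$, by a process that is stationary and ergodic under shifts by a fixed period. By the ergodic theorem, it is enough to bound the mean of that process over one period.

Second, a *channel of width $w$* is a set of $w$ cells located at distinct nodes. Disjoint channels of prescribed widths exist whenever each width is at most $n$ and their sum is at most $nm$. To see this, list the cells by cycling $m$ times through the nodes, and cut the list into consecutive pieces. A *job* on a channel is a time interval $[s,s+d)$. The cells are emptied at time $s$. They then store the keys of the first version generated in the interval, if there is one, until time $s+d$.

### A. Nodes with Logarithmic Memory

The obvious policy of keeping the $m$ newest keys performs poorly. On the SHN, it lets node $j$ decode a version only if $k$ messages reach $j$ within $m$ version cycles. This has probability at most $p=\binom{k+m-1}{k}(1+\rho)^{-k}$. Hence $\Pr(A_j^k<r)\le rp$ for every integer $r\ge1$, and the mean age is at least $1/(2p)-1/2$. For $m=o(k)$ this is exponential in $k$. The retention rule of [6] does much better.

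**Theorem 1.** *Let $a\ge3$ and $I\ge0$ be integers. Under policy $\pi$, every node keeps, for each $i=0,\dots,I$, its $a$ newest keys whose version is divisible by $2^i$. This takes at most $a(I+1)$ cells. On any network, for every $j$ and $k$ with $\Delta_j^k\le2^I$,*
$$\Delta_j^k(\pi)\le\Big(1+\frac3{a-2}\Big)\Delta_j^k\quad\text{w.p. }1 .$$

**Proof.** Let $A$ and $A'$ be the ages at time $t$ under unlimited memory and under $\pi$. Put $R=(a-1)2^I$. We first show that
$$A\le R\quad\Longrightarrow\quad A'\le\tfrac{a+1}{a-1}A. \tag{2}$$

Let $i\ge0$ be the least integer with $A\le(a-1)2^i$. Let $\ell^*=N_0(t)-A$, and let $\ell$ be the largest multiple of $2^i$ not exceeding $\ell^*$. At most $a-1$ multiples of $2^i$ lie in $(\ell^*,N_0(t)]$, so every node holds version $\ell$ throughout $[\tau_\ell,t]$. At least $k$ distinct edges into $j$ are activated in $[\tau_{\ell^*},t]$, so $j$ has decoded version $\ell$. Since $\ell^*-\ell\le2^i-1\le2A/(a-1)$, we obtain (2).

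Now read the version cycles backward from $t$, starting with the incomplete one. Together with the activations they contain, they are i.i.d. Group them into blocks of $R+1$ cycles, numbered $0,1,\dots$, and let $A_r$ be the unlimited-memory age just before block $r$ ends. The event $\{A_r\le R\}$, and the value of $A_r$ on that event, depend only on block $r$. If $G$ is the first index with $A_G\le R$, then (2) gives
$$A'\le(R+1)G+\tfrac{a+1}{a-1}A_G .$$

By Markov's inequality, $p:=\Pr(A>R)\le1/(a-1)$. The mean of the right side is
$$\frac{(R+1)p+\frac{a+1}{a-1}\mathbb E[A\mathbf 1_{A\le R}]}{1-p}\le\frac{a+1}{a-1}\cdot\frac{\mathbb E[A]}{1-p}\le\frac{a+1}{a-2}\,\Delta_j^k .\qquad\blacksquare$$

### B. Nodes with a Common Threshold

From here on the network is the SHN, and $\rho>0$ is fixed.

**Theorem 2.** *Fix $m\ge1$. If $k\to\infty$ and $n/k\to\infty$, then*
$$\Pi_m(\{k\})\to1+\frac1{2m}.$$
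*The lower bound holds for all $m$-key message rules.*

The proof rests on two lemmas, both of which are used again for Theorem 3. Let $E_0,E_1,\dots$ be independent exponential variables of mean one.

**Lemma 1.** *Let $w>k$ and $\gamma\ge n/(w-k)$. Consider a job of length at least $d$ that starts at a fixed time $s$ on a channel of width $w$. The probability that it fails to deliver $k$ keys to node $j$ by time $s+d$ is at most*
$$\Pr\big(E_0/\rho+\gamma(E_1+\dots+E_k)>d\big).$$
*For $d=(1+\varepsilon)\gamma k$, this is at most a number $\eta_k=\eta_k(\varepsilon,\rho)$ that tends to $0$ as $k\to\infty$.*

**Proof.** The wait for a version is distributed as $E_0/\rho$. The channel contains at least $w-1$ nodes other than $j$. Until $k$ of them have been heard from, new ones are heard at rate at least $(w-k)/(n-1)\ge1/\gamma$. This proves the first claim. Since $\gamma\ge1$, we may take
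$$\eta_k=\Pr\big(E_0/\rho+E_1+\dots+E_k>(1+\varepsilon)k\big),$$
which tends to $0$ by the law of large numbers. $\blacksquare$

The second lemma relates ages to gaps in a set of integers. Fix a node $j$ and integers $K$ and $L$. Let $\sigma_1<\sigma_2<\cdots$ be the times at which $j$ receives messages, and put $\sigma_0=0$. These times form a Poisson process of rate one.

For $1\le b<L$, consider the versions generated in $(\sigma_{b-1},\sigma_b]$. Let $h_b$ be the largest number of distinct keys of any one of them that $j$ gets in its first $L+K$ messages, with $h_b=0$ if there is no such version. Under an $m$-key message rule,
$$\sum_bh_b\le m(L+K). \tag{3}$$
For $k\le K$, define
$$P_k=\{0,L\}\cup\{b:h_b\ge k\},\qquad Q_k=\sum_g g^2, \tag{4}$$
where $g$ runs over the gaps between consecutive points of $P_k$. Put $q_k=\limsup_{L\to\infty}Q_k/L$.

**Lemma 2.** *For each $\varepsilon\in(0,1)$ there is a constant $c=c(\varepsilon,\rho)$ such that, under every $m$-key message rule and for every $k\le K$,*
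$$\Delta_j^k(\pi)/\rho\ \ge\ (1-\varepsilon)^2\,(k+q_k/2)-c\quad\text{w.p. }1 .$$

**Proof.** Let $X_u=\sigma_u-\sigma_{u-1}$ and $Y_u=N_0(\sigma_u)-N_0(\sigma_{u-1})$. The pairs $(X_u,Y_u)$ are i.i.d. with means $1$ and $\rho$. Extend them to a two-sided i.i.d. sequence, and set
$$D_u=\sup_{r\ge0}\sum_{v=u-r+1}^{u}\big((1-\varepsilon)\rho-Y_v\big),\qquad D'_u=\sup_{r\ge0}\sum_{v=u}^{u+r-1}(1-\varepsilon-X_v).$$
These are maxima of random walks with negative drift and increments bounded above, so they have finite means. They do not depend on the rule.

Let $0\le u<L$ and $t\in[\sigma_{u+k-1},\sigma_{u+k})$, and let $b(u)$ be the largest point of $P_k$ not exceeding $u$. A message contains at most one key of each version. So a version $\ell\ge1$ decoded by time $t$ has appeared in $k$ messages, the first of which has index at most $u$. It was therefore generated in some $(\sigma_{b-1},\sigma_b]$ with $b\le u$ and $h_b\ge k$. Hence $\tau_\ell\le\sigma_{b(u)}$, and
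$$A_j^k(t)\ge\sum_{v=b(u)+1}^{u+k-1}Y_v\ge(1-\varepsilon)\rho\,\big(k-1+u-b(u)\big)-D_{u+k-1}. \tag{5}$$

This bound holds for a time $X_{u+k}$. On a gap from $b$ to $b+g$,
$$\sum_{u=b}^{b+g-1}(u-b)X_{u+k}=\sum_{v=b+1}^{b+g-1}\ \sum_{u=v}^{b+g-1}X_{u+k}\ge(1-\varepsilon)\frac{g(g-1)}2-\sum_{v=b+1}^{b+g-1}D'_{v+k}.$$
Integrating (5) and summing over the gaps gives
$$\frac1\rho\int_0^{\sigma_{L+k-1}}\!A_j^k(t)\,dt\ge(1-\varepsilon)^2\frac{Q_k-L}2+\sum_{u=0}^{L-1}\Big[(1-\varepsilon)(k-1)X_{u+k}-\frac{X_{u+k}D_{u+k-1}}\rho-D'_{u+k}\Big].$$

Divide by $L$ and apply the ergodic theorem to the last sum, noting that $X_{u+k}$ is independent of $D_{u+k-1}$. Since $\sigma_{L+k-1}/L\to1$, the claim follows with $c=3/2+\mathbb E[D_0]/\rho+\mathbb E[D_0']$. $\blacksquare$

**Proof of Theorem 2.** Take $K=k$. By (3), the set $P_k$ has at most $1+m(L+k)/k$ gaps. Their sum is $L$, so Cauchy–Schwarz gives $q_k\ge k/m$. Lemma 2 and (1) yield the lower bound.

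For the upper bound, use $m$ channels of width $n$. Each runs consecutive jobs of length $d=(1+\varepsilon)kn/(n-k)$, and their starting times are staggered by $d/m$. Let $s$ be the last starting time not later than $t-d$. The average of $t-s$ over a period is $d+d/(2m)$.

If the job started at $s$ succeeds, the age is at most $N_0(t)-N_0(s)$. Otherwise we go back along the same channel until a job has succeeded. The $r$th step back is needed with probability at most $\eta_k^r$. Independently of that event, it adds $\rho d$ versions on average. Thus
$$\Delta_j^k(\pi)\le\rho d\Big(1+\frac1{2m}+\frac{\eta_k}{1-\eta_k}\Big).$$
Divide by $\Delta^k\ge\rho k$, take the limit, and let $\varepsilon\to0$. $\blacksquare$

### C. Nodes with Private Thresholds

We now let every node choose any threshold up to $K$. Put
$$\kappa=\frac1{4\ln^22}=0.5203\ldots$$

**Theorem 3.** *If $K\to\infty$ and $n/K\to\infty$, then, uniformly in $m\ge1$,*
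$$\Pi_m(\{1,\dots,K\})=(1+o(1))\Big(1+\frac{\kappa\ln K}m\Big).$$
*The lower bound holds for all $m$-key message rules. The upper bound is achieved by $m$-key policies that do not observe the edge activations.*

An informal count explains the logarithm. A ratio of $1+x$ requires $P_k$ to have density at least about $1/(2xk)$, and by (3) these densities sum to at most $m$. This suggests $x\ge(\ln K)/(2m)$. Equality would need every $P_k$ to be evenly spaced, which is impossible because the sets are nested. The next lemma measures the resulting loss through the entropy of the gaps.

**Lemma 3.** *Let $h_1,\dots,h_{L-1}$ be nonnegative integers with sum at most $H$, and define $P_k$ and $Q_k$ by (4). Let $1\le k_0<K$ and $x>0$. If $Q_k\le2xkL$ for all $k_0\le k\le K$, then*
$$\ln\frac{L}{2xk_0(1+H/K)}\le2\ln2\,\sqrt{\frac{xH}L(\ln K+3)} .$$

**Proof.** We use the inequality
$$(g+g')\ln(g+g')-g\ln g-g'\ln g'\le2\ln2\,\sqrt{gg'},\qquad g,g'>0, \tag{6}$$
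which is a known bound on the binary entropy [13]. To check it, scale so that $g=p\le\frac12$ and $g'=1-p$. Let $\psi(p)$ be the right side minus the left side. Then
$$\psi''=(gg')^{-1}-\tfrac{\ln2}2(gg')^{-3/2},$$
so on $[0,\frac12]$ the function $\psi$ is first concave and then convex. It is nonnegative on the convex part because $\psi(\frac12)=\psi'(\frac12)=0$. It is then nonnegative on the concave part because $\psi(0)=0$.

Let $\Phi_k=\sum g\ln g$, summed over the gaps of $P_k$. The set $P_K$ has at most $1+H/K$ gaps. Two applications of Jensen's inequality give
$$\frac{\Phi_K}L\ge\ln\frac L{1+H/K},\qquad\frac{\Phi_{k_0}}L\le\ln\frac{Q_{k_0}}L\le\ln(2xk_0). \tag{7}$$

Pass from $P_{k_0}$ to $P_K$ by deleting points one at a time, in nondecreasing order of $h_b$. Deleting $b$ merges two gaps $g_b$ and $g_b'$, and it raises the sum of squared gaps by $2g_bg_b'$. Summation by parts gives, with $b$ ranging over the deleted points,
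$$\sum_b\frac{2g_bg_b'}{h_b}=\sum_{k=k_0}^{K-1}\frac{Q_{k+1}-Q_k}k\le\frac{Q_K}{K-1}+\sum_{k=k_0+1}^{K-1}\frac{Q_k}{k(k-1)}\le2xL(\ln K+3).$$
By (6) and Cauchy–Schwarz,
$$\Phi_K-\Phi_{k_0}\le2\ln2\sum_b\sqrt{h_b}\,\sqrt{\frac{g_bg'_b}{h_b}}\le2\ln2\,\sqrt{H\,xL(\ln K+3)} .$$
Together with (7), this proves the lemma. $\blacksquare$

Inequality (6) is tight when equal gaps merge, which suggests a schedule whose periods double. Such a schedule respects the buffer size only on average, and an overflow could leave a small threshold unserved for a long time. The following lemma provides a backup for those times.

**Lemma 4.** *Let $2k\le w\le n$. Suppose that a channel of width $w$ runs consecutive jobs of length $d=\lceil2/\rho+4kn/w\rceil$. Then the ages of node $j$ at all thresholds up to $k$ are bounded by a process $F(t)$ with*
$$\mathbb E[F(t)^2]^{1/2}\le c_1\rho kn/w,\qquad c_1=30+12/\rho .$$

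**Proof.** By Lemma 1 with $\gamma=2n/w$ and Markov's inequality, the jobs fail independently, each with probability at most $\frac12$. Number the jobs backward, giving the current one the number $0$. Let $V_r$ count the versions generated during job $r$, and let $G\ge1$ be the number of the latest successful completed job. Take
$$F=V_0+\sum_{r\ge1}V_r\mathbf 1_{G\ge r}.$$

The variable $V_r$ is Poisson with mean $\rho d\ge2$, and it is independent of $\{G\ge r\}$. Minkowski's inequality gives
$$\mathbb E[F^2]^{1/2}\le\sqrt{3/2}\,\rho d\Big(1+\sum_{r\ge1}2^{-(r-1)/2}\Big)\le6\rho d .$$
Finally, $d\le(5+2/\rho)kn/w$. $\blacksquare$

**Proof of Theorem 3.** Write $C=\kappa(\ln K)/m$. For fixed $\varepsilon$, all $o(1)$ terms below are uniform in $m$, and we take $K$ and $n/K$ large in terms of $\varepsilon$ and $\rho$.

*Lower bound.* Suppose that a rule achieves the ratio $r$ at all thresholds up to $K$. Fix $\varepsilon$ and take $c$ from Lemma 2. Put $k_0=\lceil c/\varepsilon\rceil$ and $r'=rn/(n-K)$, and define $x$ by
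$$(1-\varepsilon)^2(1+x)=r'+2\varepsilon .$$

By Lemma 2 and (1), $q_k<2xk$ for all $k_0\le k\le K$. So $x>0$, and Lemma 3 applies for all large $L$ with $H=m(L+K)$. Letting $L\to\infty$ gives
$$\ln\frac K{2k_0\,mx}\le2\ln2\,\sqrt{mx(\ln K+3)} .$$

If $mx\ge\ln K$, then $x\ge C$. Otherwise the left side is at least $\ln K-\ln(2k_0\ln K)$, and hence $x\ge(1-\varepsilon)C$. In both cases
$$r'\ge(1-\varepsilon)^3(1+C)-2\varepsilon .$$
Since $r'/r\to1$ and $\varepsilon$ is arbitrary, the lower bound follows.

*Upper bound.* Fix an integer $B\ge20$, and put $\varepsilon=1/B$ and $I=\lceil\log_2K\rceil$. Choose $k_1\ge B$ so that $\eta_k\le\varepsilon^4$ for all $k\ge k_1$. Steps 1–3 divide the $nm$ cells into three parts, and Step 4 bounds the age.

*Step 1: small thresholds.* We spend at most $\varepsilon nm$ cells on the thresholds $k<k_1$. For these, $\Delta^k\le2\rho k_1$. By Theorem 1, some number $m_1=m_1(\varepsilon,\rho)$ of cells per node gives them the ratio $1+\varepsilon$. If $m\ge m_1/\varepsilon$, we use that policy.

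If $m<m_1/\varepsilon$, we instead use one channel of width $\lfloor\varepsilon n\rfloor$, run as in Lemma 4 with threshold $k_1$. The ages are then at most $2c_1\rho k_1/\varepsilon$. This is less than $\rho C$, because in this case $C\ge\kappa\varepsilon(\ln K)/m_1\to\infty$.

*Step 2: backup channels.* For each $i=0,\dots,I$, run Lemma 4 with threshold $2^i$ on a channel of width
$$w_i=\max\Big\{2^{i+1},\ \min\Big\{n,\Big\lfloor\frac{\varepsilon nm}{I+1}\Big\rfloor\Big\}\Big\}.$$
These channels use at most $8K+\varepsilon nm\le2\varepsilon nm$ cells. Since $(I+1)/m\le9C$, we have $n/w_i\le18(1+C)/\varepsilon$. For a threshold $k\le K$, the channel with $k\le2^i<2k$ gives
$$A_j^k(t)\le F(t),\qquad\mathbb E[F(t)^2]^{1/2}\le36c_1\rho k(1+C)/\varepsilon. \tag{8}$$

*Step 3: main channels.* Define
$$f=\Big\lceil\frac{\varepsilon^{-8}}m\Big\rceil,\quad w=\Big\lfloor\frac nf\Big\rfloor,\quad\gamma=\frac n{w-K},\quad\theta=\frac{\log_2K}{2m(1-8\varepsilon)},$$
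$$\zeta=\frac{(1+\varepsilon)\gamma}\theta,\quad J=\Big\lceil\frac{I+1}B\Big\rceil,\quad\nu=\frac{J(B+1)\zeta}2 .$$
We use $M=\lceil(1+\varepsilon)\nu\rceil$ channels of width $w$. When $m$ is small, the factor $f$ slows each channel but ensures that there are many of them.

Since $f\le\varepsilon^{-8}$ and $n/K\to\infty$,
$$\gamma w=(1+o(1))n,\qquad\gamma=(1+o(1))f\le1+o(1)(1+C). \tag{9}$$
Also $J(B+1)=(1+o(1))(1+\varepsilon)\log_2K$. Therefore
$$\nu w=(1+o(1))(1+\varepsilon)^2(1-8\varepsilon)\,nm .$$
It follows that $\nu\ge fm/2\ge\varepsilon^{-8}/2$, and that $Mw\le(1+2\varepsilon)\nu w\le(1-3\varepsilon)nm$. The three parts thus fit into the buffers.

Divide time into epochs of length $T$. We take $T$ to be a multiple of all job lengths in Steps 1 and 2, with $T\ge\varepsilon^{-4}\big((1+\varepsilon)\gamma+2\theta\big)K$. In each epoch, the following schedule is drawn afresh.

1. Choose $\omega$ uniformly in $[0,1)$. Give level $i\in\{0,\dots,JB-1\}$ the period $p_i=\theta2^{i+\omega}$.
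2. Split the levels into $J$ bands of $B$ consecutive levels. Given $\omega$, give each band an independent phase $\varphi$, uniform modulo its longest period. Level $i$ of that band has the grid $\varphi+p_i\mathbb Z$, so the grids within a band are nested.
3. Each point of a band's finest grid *requests* one job. Its length is $\zeta p_i$, where $i$ is the highest level of the band whose grid contains the point.
4. A request made during the epoch is assigned to the first free main channel. It is dropped if none is free. All jobs stop when the epoch ends.

This schedule is independent of the Poisson counters.

*Step 4: the age at thresholds $k_1\le k\le K$.* Take $t$ uniformly in an epoch. Let $i$ be the least level with $2^{i+\omega}\ge k$. Then $i+\omega-\log_2k$ is uniform in $[0,1)$, so $\mathbb E[p_i]=\theta k/\ln2$. Let $s$ be the last point of the level-$i$ grid not later than $t-(1+\varepsilon)\gamma k$. Since the phase is uniform,
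$$\mathbb E[t-s]=(1+\varepsilon)\gamma k+\frac{\theta k}{2\ln2}=\Big((1+\varepsilon)\gamma+\frac C{1-8\varepsilon}\Big)k. \tag{10}$$

The request at $s$ has length at least $\zeta p_i\ge(1+\varepsilon)\gamma k$. Hence $A_j^k(t)\le N_0(t)-N_0(s)$ unless one of three events occurs:

- The point $s$ precedes the epoch. This has probability at most $\varepsilon^4$, by the choice of $T$.
- The job runs but does not deliver $k$ keys by time $t$. This has probability at most $\varepsilon^4$, by Lemma 1.
- The request is dropped.

To bound the last probability, condition on $\omega$ and count the requests of one band whose intervals cover a fixed time. This count is at most $z=B(\zeta+1)$. Its mean is $(B+1)\zeta/2$, because the top level contributes $\zeta$ and each other level contributes $\zeta/2$.

Now condition also on $t$ and on the phase of the band containing level $i$. This fixes $s$. The counts at time $s$ of the other bands are independent, and their sum has mean at most $\nu$ and variance at most $z\nu$. A drop requires this sum to be at least $M-z$. We have
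$$z/\nu\le2/J+B/\nu\le3\varepsilon^7 .$$
Chebyshev's inequality therefore bounds the probability of a drop by
$$\frac{z\nu}{(\varepsilon\nu-z)^2}\le12\varepsilon^5\le\varepsilon^4 .$$

On the union of the three events, whose probability is at most $3\varepsilon^4$, we use (8) and Cauchy–Schwarz. Since $s$ is independent of $N_0$, (10) gives
$$\frac{\Delta_j^k(\pi)}{\rho k}\le(1+\varepsilon)\gamma+\frac C{1-8\varepsilon}+36\sqrt3\,c_1\varepsilon(1+C).$$
By (9), the right side is at most $(1+O(\varepsilon))(1+C)$, with an implied constant that depends only on $\rho$. Since $\Delta^k\ge\rho k$ and $\varepsilon$ is arbitrarily small, the proof is complete. $\blacksquare$

The uniformity in $m$ gives two immediate consequences.

**Corollary 1.** *In the regime of Theorem 3:*

1. *With one key per node, the optimal ratio is $(\kappa+o(1))\ln K$.*
2. *For fixed $\delta>0$, the least $m$ with $\Pi_m(\{1,\dots,K\})\le1+\delta$ is $(\kappa+o(1))\,\delta^{-1}\ln K$.*

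By (1), the second statement shows that the order $\delta^{-1}\log D$ obtained from Theorem 1 cannot be improved in general.

## IV. Numerical Results and Conclusion

The numbers in this section are evaluations of the formulas above, not simulations. Take $\rho=0.1$, $n=10^6$ and $K=1000$. At $k=1000$, the memory scheme has age about $100$, and its messages contain about $10^5$ keys on average. The memoryless scheme has age above $10^{41}$. Theorem 1 with $a=8$ and $I=7$ shows that $64$ keys per node keep every threshold $k\le1000$ within a factor $1.5$ of the memory scheme.

The table lists the leading terms in Theorems 2 and 3. We have not proved a rate of convergence, so its entries are not bounds at finite $K$.

| | $m=1$ | $m=4$ | $m=16$ |
|---|---|---|---|
| One threshold | 1.50 | 1.13 | 1.03 |
| All $k\le10^3$ | 4.59 | 1.90 | 1.22 |
| All $k\le10^6$ | 8.19 | 2.80 | 1.45 |

The constant $\kappa$ exceeds the counting value $\frac12$ by the factor $1/(2\ln^22)\approx1.04$. This is the square of the constant $1/(\sqrt2\ln2)$ in the power-of-two rounding of [7], [8]. Lemma 3 shows that no nested schedule, periodic or not, avoids this loss asymptotically.

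**Conclusion.** On a large homogeneous network, the exponential age of the memoryless scheme comes from always keeping the newest key. A single well-chosen key per node costs a factor $3/2$ for one large threshold, and a factor of about $0.52\ln K$ for all thresholds up to $K$. Both factors are asymptotically optimal when nodes send only their own keys. The exact price remains open for thresholds comparable to $n$ and for heterogeneous edge rates, where Theorem 1 gives an upper bound.
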